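\documentclass[11pt]{amsart}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Average consensus with small alphabets]{The Time Complexity of Average Consensus with Small Alphabets in Directed Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ agents that must estimate the average of their inputs within~$\varepsilon$. They broadcast symbols from an alphabet of size~$Q$ over a directed, time-varying, strongly connected topology. They learn neither their out-degrees nor the senders of the symbols they receive. Charron-Bost and Lambein-Monette gave a randomized algorithm that takes $O(n/\varepsilon^2)$ rounds, the time of $1/\varepsilon^2$ successive floods.

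We prove that for large $n$ and $\varepsilon\le 1/100$, every randomized algorithm needs $\Omega\big(n\min\{n,\varepsilon^{-2}\}/(Q\log^3 n)\big)$ rounds. This holds against an oblivious adversary, and even when the successive graphs are independent and identically distributed. The agents may have identifiers, shared randomness, unlimited memory and knowledge of~$n$. For $\varepsilon\ge n^{-O(1)}$, anonymous agents that start simultaneously match the bound up to a polylogarithmic factor, using messages of $O(\log\log n)$ bits.

In particular, with messages of $o(\log n)$ bits, the exact average, the majority and the size of the network each require $n^{2-o(1)}$ rounds. The proof exhibits a strongly connected random network that conveys only $O(Q\log^3 n/n)$ bits per round, whatever coding and feedback are used.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the time needed to reach \emph{average consensus} with quantized messages. Each of $n$ agents holds an input $\theta_u\in[0,1]$ and maintains an estimate~$x_u$, which must come within $\varepsilon$ of the average~$\theta$ of the inputs. The agents broadcast over a directed graph that may change in every round but remains strongly connected. They do not know how many agents hear them.

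Deterministic anonymous agents cannot solve this problem~\cite{HT}. Charron-Bost and Lambein-Monette~\cite{CL} showed that randomized ones can. For a fixed failure probability, their quantized algorithm converges in $O(n/\varepsilon^2)$ rounds, with messages whose length grows with $n$ like $\log\log n$.

The algorithm computes about $1/\varepsilon^2$ minima and spends $n$ rounds on each. Its time is thus linear for a fixed accuracy, but quadratic for $\varepsilon=n^{-1/2}$. One may hope to pipeline these computations and finish in about $n+\varepsilon^{-2}$ rounds, or to refine the estimates geometrically and finish in about $n\log(1/\varepsilon)$ rounds. We show that with small alphabets no such improvement exists.

\subsection{Contribution}

Our main result (Theorem~\ref{th:avg}) is that for large $n$ and $\varepsilon\le1/100$, an algorithm with $Q$ possible messages needs
\begin{equation}\label{eq:main}
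\Omega\left(\frac{n\,\min\{n,\varepsilon^{-2}\}}{Q\log^3 n}\right)
\end{equation}
rounds to reach accuracy $\varepsilon$ with probability~$2/3$. Nothing is assumed about the update rule or the memory. As in~\cite{CL}, the adversary is oblivious: it sees neither the random choices nor the messages. In fact it draws all the graphs independently from one distribution.

We also adapt the algorithm of~\cite{CL} to use $O(\log n)$ symbols and $O(n\min\{\varepsilon^{-2},n\log n\})$ rounds, for $\varepsilon\ge n^{-O(1)}$ and a fixed failure probability (Theorem~\ref{th:upper}). Hence, for $n^{-O(1)}\le\varepsilon\le1/100$, the optimal convergence time with $O(\log\log n)$-bit messages is
\[
n\,\min\{n,\varepsilon^{-2}\},\quad\text{up to a factor polylogarithmic in } n .
\]

The bound~\eqref{eq:main} comes from a general limit on the information that a dynamic network can carry (Theorem~\ref{th:leak}). That limit also gives nearly quadratic lower bounds for majority and counting with $o(\log n)$-bit messages. It further shows that, with a polylogarithmic alphabet, flooding one bit at a time is a nearly optimal way to broadcast a string of any length (Theorem~\ref{th:other}).

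\subsection{Related works}

The estimation of sums by minima of exponential variables was used for gossip in~\cite{MS} and for dynamic networks in~\cite{KLO}. With long messages, exact answers can be obtained in linear time, given identifiers~\cite{KLO} or a leader and the out-degrees~\cite{DV}.

Two lower bounds are closest to ours. Kuhn and Oshman~\cite{KO} proved that approximate counting in a fixed directed graph needs $\Omega(\min\{n,\varepsilon^{-2}\}/\log Q)$ rounds. We borrow their idea of agents that are heard by one or both of two parties. For small $Q$, our bound is larger than theirs by a factor of almost~$n$.

Blanc, Di Luna and Viglietta~\cite{BDV} proved that with one-bit messages, deterministically computing the set of inputs takes $\Omega(n^2)$ rounds when there are $n^{1+\Omega(1)}$ possible inputs. Their graphs are undirected. Their argument needs an output of order $n\log n$ bits, and an adversary that arranges each graph according to the bits being sent.

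Abshoff et al.~\cite{ABMM} reduced two-party token exchange to counting in directed dynamic networks. Jahja, Yu and Zhao~\cite{JYZ} proved lower bounds for arbitrary algorithms against oblivious adversaries, but these are sublinear in~$n$. Superlinear bounds are known for restricted algorithms: smooth memoryless averaging rules~\cite{OT}, token forwarding against an adversary that sees the messages~\cite{DPRSV,HKu}, and some classes of token forwarding against an oblivious adversary~\cite{AALPR}. Such restrictions matter, since network coding can be faster than token forwarding~\cite{HKa}.

We know of no published superlinear bound for averaging bits, or for counting, that covers all randomized algorithms against an oblivious adversary, even for $Q=2$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{Lower bounds on the number of rounds}\label{tab}
\small
\begin{tabular}{lllp{4.2cm}}
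\toprule
 & Problem & Bound & Restrictions\\
\midrule
\cite{OT} & average & $n^2$ & smooth memoryless rules\\
\cite{KO} & counting & $\min\{n,\varepsilon^{-2}\}/\log Q$ & directed links\\
\cite{DPRSV} & $k$ tokens & $nk/\log n$ & token forwarding,\newline adaptive adversary\\
\cite{BDV} & input set & $n^2$ & deterministic, $Q=2$\\
Theorem~\ref{th:avg} & average & $n\min\{n,\varepsilon^{-2}\}/(Q\log^3n)$ & directed links\\
\bottomrule
\end{tabular}
\end{table}

Our proof uses three tools from elsewhere. The first is the forecast-and-correct scheme of the multiplicative weights mechanism of Hardt and Rothblum~\cite{HR}. The second is a special case of an inequality of Carlen, Lieb and Loss~\cite{CLL}. The third is a bound of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} on testing correlation.

\subsection{Quantization}

The bound~\eqref{eq:main} decreases with the number of symbols, and it says nothing once $Q\ge\min\{n,\varepsilon^{-2}\}$. It therefore does not cover messages long enough to contain an identifier. Nor does it cover the alphabet of~\cite{CL} as it stands, whose size is polynomial in~$1/\varepsilon$. Section~\ref{sec:quant} shows that the convergence time of~\cite{CL} is achievable with a much coarser rounding, to which the bound does apply.

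\subsection*{Organization}
Section~\ref{sec:prel} gives the model and three lemmas. Section~\ref{sec:net} constructs the network and bounds the information it carries. The lower bounds are derived in Section~\ref{sec:lower} and the matching algorithm in Section~\ref{sec:quant}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Computation model}

All agents start in round~$1$. In round $t$, each agent broadcasts a symbol from an alphabet $\Sigma$ of size $Q\ge2$. It receives the multiset of symbols sent by its in-neighbors in a directed graph~$G_t$, and then updates its state. It receives nothing else, and in particular neither its out-degree nor the names of the senders.

Every $G_t$ has all self-loops and is strongly connected; that is, the dynamic graph is \emph{continuously strongly connected}. It is chosen independently of the random choices of the agents. If each agent repeatedly broadcasts the smallest value it has seen, then any $n-1$ rounds, consecutive or not, bring the global minimum to everyone. We call this \emph{flooding}.

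In the lower bounds, the agents have distinct identifiers in $\{1,\dots,2n\}$, unlimited memory and a shared random string, which subsumes private randomness. They know~$n$ unless stated otherwise. Fixing the string yields a deterministic algorithm, which we take to be defined on every sequence of receptions.

An algorithm solves a task in $T$ rounds if, for all identifiers, inputs and dynamic graphs, each agent's answer at the end of round $T$ is correct with probability at least~$2/3$. For averaging, correct means $|x_u(T)-\theta|\le\varepsilon$. This is weaker than converging or deciding by round~$T$.

Some algorithms, such as that of~\cite{CL}, keep their messages in a set $\Sigma$ only in successful executions. They are covered as well, since replacing every other message by a default symbol leaves those executions unchanged.

\subsection{Entropy and divergence}

Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. Gibbs' inequality states that $H(Z)\le\E\ln(1/\nu(Z))$ for every nonnegative function $\nu$ of total mass at most one. For $c\ge0$ and $g>0$, let
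\[
d(c,g):=c\ln(c/g)-c+g,
\]
with $0\ln0=0$ and $d(0,0)=0$.

\begin{lemma}\label{lem:div}
Let $c,g:\Sigma\to[0,\infty)$, with $\sum_\sigma c(\sigma)=N>0$ and $g(\sigma)>0$ whenever $c(\sigma)>0$. Let $p:=g/\sum_\sigma g(\sigma)$. If $d(c(\sigma),g(\sigma))\le\tau$ for every $\sigma$, then
\begin{enumerate}[label=(\roman*)]
\item $D(c/N\,\|\,p)\le Q\tau/N$;
\item $(g(\sigma)+\tau-c(\sigma))^2\le5\tau\,(g(\sigma)+\tau)$ for every $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N':=\sum g$. Then $N\,D(c/N\|p)=\sum c\ln(c/g)+N\ln(N'/N)$. Since $N\ln(N'/N)\le N'-N$, this is at most $\sum d(c,g)$, which proves~(i).

For (ii), fix $\sigma$. The inequality $\ln x\le x-1$ gives $c\ln(c/g)\ge2c-2\sqrt{cg}$. So $e:=\sqrt c-\sqrt g$ satisfies $e^2\le d(c,g)\le\tau$, and
\[
|c-g-\tau|=|2e\sqrt g+e^2-\tau|\le2\sqrt\tau\sqrt g+\sqrt\tau\sqrt\tau .
\]
The Cauchy--Schwarz inequality concludes.
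\end{proof}

Two strings $A,B\in\{0,1\}^k$ are \emph{$\rho$-correlated} if the pairs $(A_j,B_j)$ are independent, each bit is uniform, and $\Pr[A_j=B_j]=(1+\rho)/2$. The next lemma follows from inequality~(10) of~\cite{HLPS} by taking marginals.

\begin{lemma}[\cite{HLPS}]\label{lem:hlps}
Consider an interactive two-party protocol with private randomness. Let $P^\rho$ be the law of its transcript $\Pi$ on $\rho$-correlated inputs $A,B$. Then $D(P^\rho\|P^0)\le\rho^2\,I(\Pi;A,B)$, where the mutual information is computed under correlation~$\rho$.
\end{lemma}

\subsection{A product inequality}

The following lemma compares choosing exactly one of $c$ agents with choosing each of them independently with probability~$r$. The case $r=1/c$ is an instance of the inequality for permanents in~\cite{CLL}; we give a direct proof. Let
\[
\gamma(c,r):=\frac{2(1-cr)^2}{cr}.
\]

\begin{lemma}\label{lem:prod}
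For every integer $c\ge1$, every $r\in(0,1/2]$ and all $\alpha_w,\beta_w\ge0$,
\[
\Bigg(\frac1c\sum_{w=1}^c\sqrt{\beta_w\prod_{v\ne w}\alpha_v}\Bigg)^2\le e^{\gamma(c,r)}\prod_{w=1}^c\big((1-r)\alpha_w+r\beta_w\big).
\]
\end{lemma}

\begin{proof}
First let $c\ge2$ and $r=1/c$. By continuity and homogeneity we may assume that all $\alpha_w=1$. Let $x_w:=\sqrt{\beta_w}$ and $J:=\{w:x_w\ge1\}$. Numbers $\delta_w\ge-1$ of the same sign satisfy $\prod(1+\delta_w)\ge1+\sum\delta_w$. Applying this on $J$ and on its complement, and then Cauchy--Schwarz, we obtain
\[
\prod_w\Big(1+\frac{x_w^2-1}{c}\Big)\ge
\frac{\sum_{w\in J}x_w^2+(c-|J|)}{c}\cdot\frac{|J|+\sum_{w\notin J}x_w^2}{c}
\ge\Big(\frac1c\sum_wx_w\Big)^2 .
\]

For general $r$, apply this case to $\alpha_w'=\frac{1-r}{1-1/c}\alpha_w$ and $\beta_w'=cr\beta_w$. We get the stated inequality with $e^{\gamma(c,r)}$ replaced by
\[
\frac1{cr}\Big(\frac{1-1/c}{1-r}\Big)^{c-1}=e^{c\Delta},
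\]
where $\Delta$ is the relative entropy of the Bernoulli law of mean $1/c$ with respect to that of mean~$r$. For $c=1$, the inequality with the factor $e^\Delta=1/r$ is immediate. Finally, relative entropy is at most the $\chi^2$-divergence, so $c\Delta\le c(1/c-r)^2/(r(1-r))\le\gamma(c,r)$.
\end{proof}

\section{Randomized network}\label{sec:net}

\subsection{Construction}

Let $n\ge10^4$, $m:=\lceil\log_2n\rceil$ and $N:=\lfloor n/(4m)\rfloor$. The network consists of
\begin{itemize}
\item a \emph{hub} $z$ and two \emph{collectors} $a$ and $b$;
\item for each side $s\in\{a,b\}$, $m$ \emph{layers} of $N$ \emph{relays} each;
\item a finite set of \emph{sources}.
\end{itemize}
Besides the self-loops, the following edges are permanent. The hub has an edge to every agent. Every relay has an edge to the collector of its side. Every source has an edge to $a$, to $b$, or to both.

In each round $t$, an \emph{active} relay $W^s_i(t)$ is drawn uniformly from layer $i$ of side~$s$, all draws being independent. The graph $G_t$ consists of the permanent edges and the two paths
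\[
s\to W^s_1(t)\to W^s_2(t)\to\dots\to W^s_m(t)\to z,\qquad s\in\{a,b\}.
\]
It is strongly connected, since every agent reaches the hub and the hub reaches every agent.

A \emph{configuration} specifies the sources, with their identifiers, inputs and edges, and the inputs of the collectors. All other identifiers and inputs are fixed. Given the configuration, the graphs $G_t$ are independent and identically distributed.

Let $S^s_i(t)$ be the symbol sent by $W^s_i(t)$ in round~$t$, and $S^s_0(t)$ the symbol sent by the collector~$s$. The \emph{transcript} of $T$ rounds is $\Pi:=(\Pi_1,\dots,\Pi_T)$, where $\Pi_t:=(S^a_m(t),S^b_m(t))$. For a deterministic algorithm, it determines the state of the hub.

\begin{theo}\label{th:leak}
Run any deterministic algorithm with $Q$ symbols for $T$ rounds on this network. Let the configuration $\xi$ be random, finitely supported, and independent of the active relays. Then
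\[
I(\Pi;\xi)\le242\,m\ln n\cdot\frac{QT}{N}=O\Big(\frac{QT\log^3n}{n}\Big).
\]
\end{theo}

The symbol leaving a layer is a sample from the histogram of the symbols sent in that layer. We construct an observer that sees the transcript, forecasts these histograms, and is corrected when a forecast is poor. Its tolerance is halved from each layer to the next, so its forecasts for the last layer are very accurate. The transcript then reveals little beyond the corrections, and the main task is to show that corrections are rare.

\subsection{The observer}

Let $\F_t$ be generated by $\xi$ and the active relays of rounds $1,\dots,t$. The symbol that any given agent sends in round $t$ is determined by $\F_{t-1}$. We omit the side from the notation whenever it is fixed.

The \emph{record} $h_w$ of a relay $w$ of layer $i$ is the word over $\Sigma\cup\{\bot\}$ whose $t$-th letter is $S_{i-1}(t)$ if $w=W_i(t)$, and $\bot$ otherwise. Apart from these letters, $w$ hears only itself and the hub. So the symbol it sends in round $t$ is a function $M_w(\Pi_{<t},h)$ of the past transcript and of the first $t-1$ letters $h$ of its record. This function is defined for all arguments and does not depend on~$\xi$.

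Let $c_{i,t}(\sigma)$ be the number of relays of layer $i$ that send $\sigma$ in round~$t$. Given $\F_{t-1}$, the law of $S_i(t)$ is $c_{i,t}/N$. Define the tolerances
\[
\tau_i:=2^{m-i}\cdot32\ln n\qquad(0\le i\le m),
\]
and let $p_{0,t}$ be the uniform law on~$\Sigma$.

For each layer, the observer keeps a weight $\mu_t(w,h)\ge0$ for every relay $w$ and every word $h$ of length~$t$. Initially each relay has weight $1$ on the empty word. In round~$t$, the observer performs the following three steps, each of them for all layers~$i$ of both sides.

\begin{enumerate}
\item \emph{Forecast.} Let $f_{i,t}(\sigma)$ be the sum of $\mu_{t-1}(w,h)$ over the pairs of the layer with $M_w(\Pi_{<t},h)=\sigma$.

\item \emph{Correction.} For each $\sigma$ with $d(c_{i,t}(\sigma),f_{i,t}(\sigma))>\tau_i$, the observer is told $c_{i,t}(\sigma)$ and sets $\lambda_{i,t}(\sigma):=c_{i,t}(\sigma)/f_{i,t}(\sigma)$. This counts as one \emph{correction}. For the other symbols, $\lambda_{i,t}(\sigma):=1$. Let
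\[
g_{i,t}:=\lambda_{i,t}f_{i,t},\qquad p_{i,t}:=g_{i,t}\Big/\sum_\sigma g_{i,t}(\sigma).
\]

\item \emph{Extension.} The observer reads $\Pi_t$. If $i<m$, every pair $(w,h)$ is called \emph{eligible}, and $r_t:=1/N$. If $i=m$, a pair is eligible when $M_w(\Pi_{<t},h)=S_m(t)$, and $r_t:=1/(g_{m,t}(S_m(t))+\tau_m)$. For an eligible pair, let
\[
P_t(\bot\mid w,h):=1-r_t,\qquad P_t(y\mid w,h):=r_t\,p_{i-1,t}(y)\quad(y\in\Sigma).
\]
For any other pair, $P_t(\cdot\mid w,h)$ is concentrated on~$\bot$. The new weights are
\[
\mu_t(w,hy):=\mu_{t-1}(w,h)\;\lambda_{i,t}\big(M_w(\Pi_{<t},h)\big)\;P_t(y\mid w,h).
\]
\end{enumerate}

The last layer is treated separately because the transcript reveals the symbol sent by its active relay.

These steps are well defined, because the true records always have positive weight. Indeed, suppose this holds before round~$t$. Then $c_{i,t}(\sigma)>0$ implies that $f_{i,t}$, $\lambda_{i,t}$ and $p_{i,t}$ are positive at~$\sigma$, and no correction occurs where $f_{i,t}$ vanishes. The active relay is eligible and $0<r_t\le1/2$, so the property persists.

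By construction $d(c_{i,t}(\sigma),g_{i,t}(\sigma))\le\tau_i$ for all $\sigma$, and $p_{i,t}$ is determined by $\F_{t-1}$. Write
\[
U:=QT/N.
\]
Lemma~\ref{lem:div}(i) gives, for $1\le i\le m$,
\begin{equation}\label{eq:loss}
\sum_{t=1}^T\Big(\E\ln\frac1{p_{i,t}(S_i(t))}-H(S_i(t)\mid\F_{t-1})\Big)\le U\tau_i .
\end{equation}
This also holds for $i=0$, where the left side is $T\ln Q$ and $\tau_0\ge N$.

Let $Z$ consist of $\Pi$ and the list of all corrections, each with its round, layer, symbol and count. All the quantities computed by the observer are functions of~$Z$. Let $R$ be the total number of corrections, and set
\[
\nu(Z):=\Big(1-\frac1n\Big)^{2mQT}n^{-2R}\prod_{t=1}^T\prod_{s\in\{a,b\}}p^s_{m,t}(S^s_m(t)),
\]
\[
\Lambda:=\E\ln\frac1{\nu(Z)}-\sum_{t=1}^TH(\Pi_t\mid\F_{t-1}).
\]
The number $\Lambda$ is finite, since $Z$ takes finitely many values and $\nu$ is positive on each of them.

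\begin{lemma}\label{lem:code}
The sum of $\nu$ over the possible values of $Z$ is at most one, and
\[
I(\Pi;\xi)\le\Lambda\le U+2U\tau_m+2\ln n\cdot\E R .
\]
\end{lemma}

\begin{proof}
Generate a value of $Z$ artificially, round by round. For each of the $2mQ$ pairs of a layer and a symbol, make no correction with probability $1-1/n$, and otherwise announce a uniform count in $\{0,\dots,N\}$. Then draw the two symbols of $\Pi_t$ independently from the laws $p^s_{m,t}$, which depend only on what has been generated so far. Abort as soon as the result is not a prefix of a possible value of~$Z$. Since $N+1\le n$, each possible value $\zeta$ is produced with probability at least $\nu(\zeta)$. This proves the first claim.

Gibbs' inequality now gives $H(\Pi)\le H(Z)\le\E\ln(1/\nu(Z))$. Also $H(\Pi\mid\xi)\ge\sum_tH(\Pi_t\mid\F_{t-1})$, because $\F_{t-1}$ determines $\xi$ and $\Pi_{<t}$. Hence $I(\Pi;\xi)\le\Lambda$.

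For the upper bound, the first factor of $\nu$ contributes at most $4mQT/n\le U$ to~$\Lambda$, and the second contributes $2\ln n\cdot\E R$. The two symbols of $\Pi_t$ are independent given $\F_{t-1}$, so the remaining terms add up to at most $2U\tau_m$ by~\eqref{eq:loss}.
\end{proof}

\subsection{Counting the corrections}

Fix a side and a layer $i\ge1$, and let $R_i$ be the number of corrections in that layer. For a relay $w$ of the layer and a word $h$ of length $T$, let
\[
L_w(h):=\prod_{t=1}^T\lambda_{i,t}\big(M_w(\Pi_{<t},h_{<t})\big),
\qquad
\bar L_w:=\sum_h\mu_T(w,h)>0 .
\]
For a fixed value of $Z$, the number $\bar L_w$ is the mean of $L_w(h)$ when the letters of $h$ are drawn successively from the kernels $P_t(\cdot\mid w,h_{<t})$. Define the \emph{gain} of the layer as
\[
\Gamma:=\sum_w\ln\frac{L_w(h_w)}{\bar L_w}.
\]
It measures how far the corrections have moved the weights towards the true records. We show that each correction produces a large gain, and then that the expected gain is small.

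\begin{lemma}\label{lem:gainlow}
In every execution, $\Gamma\ge\tau_iR_i$.
\end{lemma}

\begin{proof}
Consider a correction with count $c$ and forecast~$f$. It contributes $c\ln(c/f)$ to $\sum_w\ln L_w(h_w)$, since exactly $c$ relays send the corrected symbol. It changes the total weight of the layer by $c-f$, while extensions preserve that weight. Summing over the corrections of the layer,
\[
\sum_w\ln\bar L_w\le\sum_w(\bar L_w-1)=\sum(c-f).
\]
Hence $\Gamma\ge\sum d(c,f)\ge\tau_iR_i$.
\end{proof}

\begin{lemma}\label{lem:gainup}
$\E\Gamma\le2\Lambda+14\,U\tau_i$.
\end{lemma}

\begin{proof}
We build a function of total mass at most one that contains the factor $e^{\Gamma/2}$, and apply Gibbs' inequality to it.

\smallskip
\emph{Step 1: the function.}
Fix a possible value $\zeta$ of~$Z$. This fixes $L_w$, $\bar L_w$, $p_{i-1,t}$, $r_t$, $P_t$ and the eligible pairs. Let $\omega=(w_t,y_t)_{t\le T}$ be any sequence of relays of the layer and symbols. It need not come from an execution. It defines words $h^\omega_w$, whose $t$-th letter is $y_t$ if $w=w_t$ and $\bot$ otherwise.

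Let $C_t$ be the set of relays $w$ such that $(w,(h^\omega_w)_{<t})$ is eligible in round~$t$. It depends only on $\omega_{<t}$. Call $\omega$ \emph{admissible} if $w_t\in C_t$ for all~$t$. For such $\omega$, put $\gamma_t:=\gamma(|C_t|,r_t)$ and
\[
q_\zeta(\omega):=\prod_{t=1}^T\frac{p_{i-1,t}(y_t)\,e^{-\gamma_t/2}}{|C_t|}\;\prod_w\sqrt{\frac{L_w(h^\omega_w)}{\bar L_w}} .
\]
We claim that
\begin{equation}\label{eq:mass}
\sum_{\omega\text{ admissible}}q_\zeta(\omega)\le1 .
\end{equation}

Define $\Phi_w(h):=L_w(h)$ for words of length $T$. For words of length $t-1$, define recursively
\[
\Phi_w(h):=\sum_{y\in\Sigma\cup\{\bot\}}P_t(y\mid w,h)\,\Phi_w(hy).
\]
On the empty word, $\Phi_w$ equals $\bar L_w$. Fix a prefix $\omega_{<t}$ with $C_t\neq\emptyset$; a prefix with $C_t=\emptyset$ has no admissible extension. Let $h'_w$ be the words of length $t-1$ that the prefix defines, and put
\[
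\alpha_w:=\Phi_w(h'_w\bot),\qquad\beta_w:=\sum_{y\in\Sigma}p_{i-1,t}(y)\,\Phi_w(h'_wy).
\]
Then $\Phi_w(h'_w)=(1-r_t)\alpha_w+r_t\beta_w$ for $w\in C_t$, and $\Phi_w(h'_w)=\alpha_w$ otherwise. By concavity of the square root and Lemma~\ref{lem:prod},
\begin{align*}
\sum_{w\in C_t}\sum_{y\in\Sigma}\frac{p_{i-1,t}(y)}{|C_t|}\sqrt{\Phi_w(h'_wy)\prod_{v\ne w}\alpha_v}
&\le\frac1{|C_t|}\sum_{w\in C_t}\sqrt{\beta_w\prod_{v\ne w}\alpha_v}\\
&\le e^{\gamma_t/2}\prod_v\sqrt{\Phi_v(h'_v)},
\end{align*}
where the products range over the whole layer. Using this to sum out $(w_t,y_t)$ for $t=T,T-1,\dots,1$ proves~\eqref{eq:mass}.

\smallskip
\emph{Step 2: entropy.}
Let $\Omega:=(W_i(t),S_{i-1}(t))_{t\le T}$ be the sequence that actually occurs. It is admissible for $Z$, and the words it defines are the true records. By Lemma~\ref{lem:code} and~\eqref{eq:mass}, the function $\nu(\zeta)q_\zeta(\omega)$ has total mass at most one. Therefore
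\[
H(Z,\Omega)\le\E\ln\frac1{\nu(Z)}+\sum_t\E\Big[\ln\frac1{p_{i-1,t}(S_{i-1}(t))}+\ln|C_t|+\frac{\gamma_t}2\Big]-\frac{\E\Gamma}2 .
\]

Along $\Omega$, the set $C_t$ is the whole layer if $i<m$. If $i=m$, it is the set of relays that send $S_m(t)$. In both cases $W_i(t)$ is uniform on $C_t$ given $\F_{t-1}$ and~$\Pi_t$. Moreover, given $\F_{t-1}$, the symbol $S_{i-1}(t)$ is independent of $(\Pi_t,W_i(t))$: it is constant if $i=1$, and otherwise depends only on the draw in layer $i-1<m$. The chain rule thus gives
\begin{align*}
H(Z,\Omega)&\ge\sum_tH\big(\Pi_t,W_i(t),S_{i-1}(t)\mid\F_{t-1}\big)\\
&=\sum_t\Big(H(\Pi_t\mid\F_{t-1})+\E\ln|C_t|+H(S_{i-1}(t)\mid\F_{t-1})\Big).
\end{align*}
We compare the two bounds and use~\eqref{eq:loss} for $i-1$:
\begin{equation}\label{eq:gain}
\E\Gamma\le2\Lambda+2U\tau_{i-1}+\sum_t\E\gamma_t .
\end{equation}

\smallskip
\emph{Step 3: the terms $\gamma_t$.}
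If $i<m$, then $|C_t|\,r_t=1$ and $\gamma_t=0$. If $i=m$, write $c=c_{m,t}(\sigma)$ and $c'=g_{m,t}(\sigma)+\tau_m$. Given $\F_{t-1}$, the event $S_m(t)=\sigma$ has probability $c/N$, and on this event $\gamma_t=2(c'-c)^2/(cc')$. By Lemma~\ref{lem:div}(ii),
\[
\E[\gamma_t\mid\F_{t-1}]\le\frac2N\sum_\sigma\frac{(c'-c)^2}{c'}\le\frac{10\,Q\tau_m}N .
\]
In both cases $\sum_t\E\gamma_t\le10\,U\tau_i$. Since $\tau_{i-1}=2\tau_i$, the lemma follows from~\eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:leak}]
By Lemmas~\ref{lem:gainlow} and~\ref{lem:gainup}, each layer satisfies $\E R_i\le2\Lambda/\tau_i+14U$. We have $\Lambda\ge0$ and $\sum_{i=1}^m1/\tau_i\le2/\tau_m$. Summing over the $2m$ layers gives
\[
\E R\le8\Lambda/\tau_m+28\,mU .
\]
We substitute this in Lemma~\ref{lem:code}, with $\tau_m=32\ln n$:
\[
\Lambda\le U+64\,U\ln n+\Lambda/2+56\,mU\ln n .
\]
As $\Lambda$ is finite, $I(\Pi;\xi)\le\Lambda\le242\,mU\ln n$. Finally, $N\ge n/(8m)$.
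\end{proof}

\section{Lower bounds}\label{sec:lower}

We now choose configurations in which the average reveals the correlation of two strings, one on each side. Throughout this section $n\ge10^4$, and the constants in $\Omega(\cdot)$ are absolute.

\begin{lemma}\label{lem:test}
Let configurations be indexed by pairs $A,B\in\{0,1\}^k$, with fixed inputs for the collectors. Suppose that the sources heard by~$a$, with their identifiers and inputs, depend only on~$A$, and that those heard by $b$ depend only on~$B$. Suppose that after $T$ rounds of a randomized algorithm, the hub tells correlation $0$ from correlation $\rho\in(0,1]$, and is right with probability at least $3/5$ in each case. Then
\[
T=\Omega\Big(\frac n{\rho^2\,Q\log^3n}\Big).
\]
\end{lemma}

\begin{proof}
The shared random string is independent of the configuration and the graphs. So we can fix it in such a way that the two success probabilities add up to at least~$6/5$. The answer of the hub is then a function of~$\Pi$, and the laws $P^0$ and $P^\rho$ of $\Pi$ are at total variation distance at least~$1/5$. By Pinsker's inequality, $D(P^\rho\|P^0)\ge2/25$.

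Next, $\Pi$ is the transcript of a two-party protocol. The first party knows $A$ and privately draws the active relays of side~$a$. It simulates the hub, the collector~$a$, the relays of that side and the sources heard by~$a$. In round~$t$, the only symbol that these agents receive from any other agent is $S^b_m(t)$. The second party does the same for side~$b$, and in each round the two parties exchange $S^a_m(t)$ and $S^b_m(t)$.

Lemma~\ref{lem:hlps} yields $I(\Pi;A,B)\ge2/(25\rho^2)$. Since $\Pi$ depends on $(A,B)$ only through the configuration, Theorem~\ref{th:leak} concludes.
\end{proof}

\begin{theo}\label{th:avg}
Let $n\ge10^4$ and $0\le\varepsilon\le1/100$. In the model of Section~\ref{sec:prel}, suppose that a randomized algorithm with $Q$ symbols computes the average of $n$ inputs in $\{0,1\}$ within $\varepsilon$ in $T$ rounds. Then
\[
T=\Omega\left(\frac{n\,\min\{n,\varepsilon^{-2}\}}{Q\log^3n}\right).
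\]
The same holds if the algorithm is only required to succeed on independent, identically distributed strongly connected graphs, with the probability taken over the graphs as well.
\end{theo}

\begin{proof}
Let $k:=\lfloor n/5\rfloor$. For each $j\le k$ we reserve three identifiers: $j^1$, with input~$1$, and $j^0$ and $j^*$, with input~$0$. Given $A,B\in\{0,1\}^k$,
\begin{itemize}
\item the collector $a$ hears $j^1$ if $A_j=1$, and $j^0$ otherwise;
\item the collector $b$ hears both $j^1$ and $j^0$ if $B_j=1$, and $j^*$ otherwise.
\end{itemize}
A reserved identifier is present as a source exactly when some collector hears it. For each $j$, exactly two of the three are present. Since $3+2mN+2k\le n$, we can add a fixed set of sources heard by $a$ to obtain exactly $n$ agents, using at most $n+k\le2n$ identifiers overall. All the remaining inputs are~$0$.

The sum of the inputs is $J:=\sum_j(A_j\vee B_j)$. Under correlation $\rho$, it has mean $k(3-\rho)/4$ and variance at most $k/4\le n/20$. Let
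\[
\delta:=\max\{\varepsilon,n^{-1/2}\},\qquad\rho:=100\,\delta\le1 .
\]
By Chebyshev's inequality, $|J-\E J|\le\delta n$ with probability at least $19/20$, under correlation $0$ as well as~$\rho$. In both cases $n\,x_z(T)$ is thus within $2\delta n$ of $\E J$ with probability at least $2/3-1/20>3/5$.

As $k\ge n/6$, the two values of $\E J$ differ by $k\rho/4>4\delta n$. The hub can therefore tell the two correlations apart by comparing $n\,x_z(T)$ with the midpoint $J^*:=k(6-\rho)/8$. Lemma~\ref{lem:test} gives the bound. We have used the algorithm only on the networks of Section~\ref{sec:net}, which proves the last claim.
\end{proof}

\begin{theo}\label{th:other}
Let $n\ge10^4$. In the model of Section~\ref{sec:prel}, a randomized algorithm with $Q$ symbols needs
\begin{enumerate}[label=(\roman*)]
\item $\Omega(n^2/(Q\log^3n))$ rounds to compute the majority of $n$ input bits;
\item $\Omega(n\min\{n,\varepsilon^{-2}\}/(Q\log^3n))$ rounds to compute the number of agents within a factor $1\pm\varepsilon$, for $0\le\varepsilon\le1/100$, when $n$ is only a known upper bound on that number;
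\item $\Omega(nK/(Q\log^3n))$ rounds to broadcast a string of $K\ge2$ bits from one of $n$ agents.
\end{enumerate}
\end{theo}

\begin{proof}
For (i), take the previous construction with $\delta=n^{-1/2}$. Give input $1$ to a fixed set of $\lfloor n/2-J^*\rfloor$ agents among the $n-2k$ whose identifiers are not reserved. With probability at least $19/20$, we have $J>J^*+\sqrt n$ under correlation~$0$, and $J<J^*-\sqrt n$ under correlation~$\rho$. The majority then identifies the correlation, and Lemma~\ref{lem:test} applies.

For (ii), delete all the sources $j^0$ and $j^*$ from the construction. The network now has $n-2k+J\le n$ agents. An estimate of its size gives $J$ within $\varepsilon n$, and the rest of the proof of Theorem~\ref{th:avg} is unchanged.

For (iii), give $a$ a uniform string of $K$ bits, and complete the network with fixed sources. If the hub recovers the string with probability at least $2/3$, Fano's inequality gives $I(\Pi;\xi)\ge(2K/3-1)\ln2\ge(K\ln2)/6$. Theorem~\ref{th:leak} concludes.
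\end{proof}

Flooding the bits one after the other broadcasts $K$ bits in $(n-1)K$ rounds with two symbols. For a fixed alphabet, (iii) is thus tight within a factor $O(\log^3n)$, however large $K$ is.

\section{Quantization}\label{sec:quant}

We turn to the matching upper bound. The agents are now anonymous, use private randomness only, and know nothing about~$n$.

The algorithm of~\cite{CL} rounds exponential variables to powers of $1+\Theta(\varepsilon)$. We round them to powers of $e$ instead, and cancel the bias by shifting the grid from one sample to the next. Coarse logarithmic registers~\cite{DF} and shifted grids~\cite{PW} are known devices in cardinality estimation.

For $\varepsilon,\eta\in(0,1/2)$, let $\ell:=\lceil C\varepsilon^{-2}\ln(1/\eta)\rceil$, where $C$ is a large absolute constant. In the algorithm $\mathcal S(\varepsilon,\eta)$, agent $u$ draws independent exponential variables $\sigma_u^{(i)}$ of rate $1+\theta_u$ and $\nu_u^{(i)}$ of rate~$1$, for $0\le i<\ell$. It initializes the integer registers
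\[
X_u^{(i)}:=\big\lfloor\ln\sigma_u^{(i)}+i/\ell\big\rfloor,\qquad Y_u^{(i)}:=\big\lfloor\ln\nu_u^{(i)}+i/\ell\big\rfloor .
\]
The agents flood the minima of these $2\ell$ registers in rotation, one register per round. Let $\bar X_u$ and $\bar Y_u$ be the means of the current registers, and let $\kappa$ be the expected logarithm of an exponential variable of rate~$1$. The estimates of $\theta$ and $n$ are
\[
x_u:=\exp(\bar Y_u-\bar X_u)-1,\qquad n_u:=\exp(\kappa-\bar Y_u).
\]

\begin{prop}\label{prop:S}
In any continuously strongly connected network, the following holds for $\mathcal S(\varepsilon,\eta)$ with probability at least $1-\eta$. From round $2\ell n$ on, the estimates are constant and common to all agents, with $|x_u-\theta|\le\varepsilon$ and $n/2\le n_u\le2n$. All messages are integers of absolute value $O(\log(n/\varepsilon\eta))$.
\end{prop}

\begin{proof}
By round $2\ell n$, each register holds its global minimum. Rounding commutes with the minimum, and the minimum of independent exponential variables is exponential with the sum of their rates. So the final value of $X^{(i)}_u$ is $\lfloor E_i-\ln s+i/\ell\rfloor$, where $s:=n(1+\theta)$ and the $E_i$ are logarithms of independent exponential variables of rate~$1$.

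Hermite's identity $\sum_{i<\ell}\lfloor x+i/\ell\rfloor=\lfloor\ell x\rfloor$ gives $\E\bar X_u=\E\lfloor\ell(E_0-\ln s)\rfloor/\ell$. This is within $1/\ell\le\varepsilon/16$ of $\kappa-\ln s$. The variables $X_u^{(i)}+\ln s$ are independent and within $1$ of the $E_i$, and $\E e^{|E_i|/2}<\infty$. Bernstein's inequality therefore bounds the probability that $|\bar X_u-\E\bar X_u|>\varepsilon/16$ by $2e^{-\Omega(\ell\varepsilon^2)}\le\eta/4$.

The same holds for $\bar Y_u$, with $n$ in place of~$s$. Hence, with probability at least $1-\eta/2$,
\[
|\ln n_u-\ln n|\le\varepsilon/8\qquad\text{and}\qquad|\ln(1+x_u)-\ln(1+\theta)|\le\varepsilon/4 .
\]
The second bound gives $|x_u-\theta|\le2(e^{\varepsilon/4}-1)\le\varepsilon$.

Finally, let $y:=\eta/(12\ell n)$. An exponential variable with rate in $[1,2]$ falls outside $[y,\ln(1/y)]$ with probability at most~$3y$. So all $2\ell n$ samples lie in this interval with probability at least $1-\eta/2$, which bounds the messages.
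\end{proof}

When $\varepsilon$ is very small, it is faster to list all the inputs, by a standard bit-by-bit enumeration (see, e.g.,~\cite{BDV}). The two methods can be combined without knowing~$n$.

\begin{theo}\label{th:upper}
For all $\varepsilon,\eta\in(0,1/2)$, there is an algorithm for anonymous agents that start simultaneously and know only $\varepsilon$ and~$\eta$, with the following property. In any continuously strongly connected network with inputs in $[0,1]$, with probability at least $1-\eta$, all estimates remain within $\varepsilon$ of the average after
\[
O\Big(n\,\min\Big\{\frac{\log(1/\eta)}{\varepsilon^2},\ n\log\frac n{\varepsilon\eta}\Big\}\Big)
\]
rounds, and all messages are integers of absolute value $O(\log(n/\varepsilon\eta))$.
\end{theo}

\begin{proof}
We run three threads in rotation. The first is $\mathcal S(\varepsilon,\eta/3)$ and the second is $\mathcal S(1/4,\eta/3)$.

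The third thread runs stages $j=1,2,\dots$ with one-bit messages. In stage~$j$, each agent forms a word consisting of a leading~$1$, a random label of $2j+\lceil\log_2(3/\eta)\rceil$ bits, and its input rounded within~$\varepsilon$. Then, $2^j$ times, the agents determine the largest word not yet listed, one bit at a time. Each bit is a disjunction over the agents whose word is unlisted and matches the prefix found so far, and it is flooded for $2^j$ steps. An all-zero result means that no word is left. The result of the stage is the mean of the listed inputs.

Stage $j$ has a fixed duration of $O(4^j(j+\log(1/\varepsilon\eta)))$ steps. Its result is within $\varepsilon$ of $\theta$ if $2^j\ge n$ and the labels are distinct. The probability of a collision in some stage with $2^j\ge n$ is at most $\sum_{2^j\ge n}n^24^{-j}\eta/6\le\eta/3$.

At each round, agent $u$ takes the least $j\ge1$ with $2^j\ge2n_u$, where $n_u$ comes from the second thread. It outputs the result of stage $j$ if that stage is over, and the estimate of the first thread otherwise.

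With probability at least $1-\eta$, no thread fails. In that case, after $O(n\log(1/\eta))$ rounds the index $j$ is constant and satisfies $n\le2^j\le8n$. The output is correct from then on, as soon as the first thread has converged or stage $j$ is over.
\end{proof}

For $n^{-O(1)}\le\varepsilon\le1/100$ and $\eta=1/3$, this algorithm uses $Q=O(\log n)$ symbols. Its convergence time is within a factor $O(\log^5n)$ of the lower bound of Theorem~\ref{th:avg} for that alphabet.

\section{Conclusion}\label{sec:concl}

Randomization lets agents compute an average without knowing their out-degrees. We have determined, up to polylogarithmic factors, how long this takes in directed dynamic networks with messages of $O(\log\log n)$ bits. The flooding time $n$ and the sample size $\varepsilon^{-2}$ multiply, until their product reaches the time needed to list all the inputs. No coding scheme avoids this, even when the graphs are drawn independently at random.

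Our argument has two limits. It loses a factor~$Q$, because the observer follows each symbol separately, so it does not determine the complexity for alphabets of size polynomial in $1/\varepsilon$ or in~$n$. It also relies on one-way links and unknown out-degrees, and gives no bound for bidirectional networks.

\end{document}
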